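\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\Aid}{\mathcal A^{\rm id}}
\newcommand{\Acom}{\mathcal A^{\rm com}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
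\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Classical solutions of HJB equations for generalized mean field control with non-differentiable convex data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns HJB equations on the Wasserstein space whose Hamiltonian depends on the joint law of position and momentum. Liao and Mou proved global well-posedness for displacement convex--concave data with six bounded derivatives. We keep the convexity, allow quadratic growth and arbitrary constant individual and common noise, and obtain a unique global classical solution in two cases. In the first, the Hamiltonian is strongly concave in the momentum and no differentiability of the data is required. In the second, the data have a Lipschitz gradient in the position, and neither differentiability nor strict concavity in the momentum is required. A classical solution is here $C^1$ in time and measure before the terminal time, and its two diffusion terms are continuous derivatives along the heat flow and along translations. The second Wasserstein derivative need not exist. Under an additional Lipschitz condition on the data we prove two more results. If the individual noise is nondegenerate, $D_x\partial_\mu V$ exists and is jointly continuous. If there is no common noise, strict concavity can replace strong concavity, and for standard separated Hamiltonians it is also necessary for solvability with all convex Lipschitz costs. The main tool is a H\"older estimate on the diffusion term of the $N$-particle equation, which is uniform in $N$ and uses no ellipticity.
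\end{abstract}

\section{Introduction}
\subsection{Context and motivation}
Fix $T>0$ and two constant $d\times d$ matrices $\sigma,\sigma_0$. Our starting point is the HJB equation of a controlled system of $N$ particles,
\begin{equation}\label{HJB-N}
\partial_tV_N+\cA_NV_N+\cH\Big(\frac1N\sum_{i=1}^N\delta_{(x_i,ND_{x_i}V_N)}\Big)=0,\qquad V_N(T,x)=U(\mu_x).
\end{equation}
Here $\cH:\cP_2(\R^{2d})\to\R$, $U:\cP_2(\R^d)\to\R$, $\mu_x=\frac1N\sum_i\delta_{x_i}$, and
\[
\cA_N=\frac12\sum_{i}\tr\big(\sigma\sigma^\top D^2_{x_ix_i}\big)+\frac12\sum_{i,j}\tr\big(\sigma_0\sigma_0^\top D^2_{x_ix_j}\big).
\]
As $N\to\infty$ one is led to the equation of generalized mean field control,
\begin{equation}\label{HJB}
\partial_tV+\Aid V+\Acom V+\cH\big((Id,\partial_\mu V(t,\mu,\cdot))\sharp\mu\big)=0,\qquad V(T,\mu)=U(\mu).
\end{equation}
The two operators come from the individual and the common noise. On smooth functions they are
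\begin{equation}\label{smooth-ops}
\begin{aligned}
\Aid\phi(\mu)&=\frac12\int\tr\big(\sigma\sigma^\top D_x\partial_\mu\phi\big)\,d\mu,\\
\Acom\phi(\mu)&=\frac12\int\tr\big(\sigma_0\sigma_0^\top D_x\partial_\mu\phi\big)\,d\mu+\frac12\iint\tr\big(\sigma_0\sigma_0^\top\partial^2_{\mu\mu}\phi\big)\,d\mu\,d\mu .
\end{aligned}
\end{equation}

Liao and Mou \cite{LM} studied these equations when $U$ is displacement convex and $\cH$ is displacement convex in the position and concave in the momentum. They assume that both functions are of class $\mathcal C^6$ with bounded, Lipschitz derivatives. Their Theorem 2.3 gives $0\le D^2V_N\le C/N$. Their Theorems 2.4 and 2.9 give a unique global classical solution of \eqref{HJB}, for $\sigma>0$ and $\sigma=0$ respectively.

Many natural data have this convexity and no smoothness. The costs $\iint|x-y|\,\mu(dx)\mu(dy)$ and $|\int x\,d\mu|$ are displacement convex. So are the standard deviation, the largest of several expected convex losses, and the conditional value at risk of a convex loss. Constraints on the controls produce Hamiltonians such as $-\int|p|\,d\rho$ and $-(\int|p|^2d\rho)^{1/2}$. The bound on first derivatives in \cite{LM} also excludes $-\frac12\int|p|^2d\rho$.

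We show that classical solvability of \eqref{HJB} does not need smooth data. For example, let
\[
\cH(\rho)=-\frac12\int|p|^2\rho(dxdp)+F(x\sharp\rho).
\]
Then \eqref{HJB} has a unique classical solution for all $\sigma,\sigma_0$ and \emph{all} $F,U$ whose lifts to $L^2$ are convex with at most quadratic growth. For a general $\cH$ that is only concave in the momentum, as in \cite{LM}, a Lipschitz gradient in the position is enough.

At this level of generality $\partial^2_{\mu\mu}V$ may not exist. We therefore read $\Aid$ as the derivative along the heat flow and $\Acom$ as a Laplacian along translations (Definition \ref{def}). Every term of \eqref{HJB} is then a continuous function, and the equation holds at every point with $t<T$. For Lipschitz costs and invertible $\sigma$ we also construct $D_x\partial_\mu V$, so that the first line of \eqref{smooth-ops} holds as written.

\subsection{Our approach and related literature}
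To our knowledge, the existing constructions of classical solutions with individual noise use at least two derivatives of the data. For mean field control, see \cite{BGY,BHTY,CCD,LM} and, under further smoothness assumptions, \cite{DM}. For the master equation of mean field games of controls, Liu, Liu, Mou and Sun \cite{LLMS} assume a $\mathcal C^2$ terminal cost and a uniformly concave $\mathcal C^3$ Hamiltonian, while Jackson and M\'esz\'aros \cite{JM} assume $\mathcal C^5$ data. These two papers do not need a potential structure. Rough data have been treated through viscosity solutions \cite{BEZ,BL,DJS} and monotone solutions \cite{Mey}.

The closest low regularity results have no individual noise. Value functions of class $C^{1,1}$ are obtained from convex $C^{1,1}$ data by Gangbo and M\'esz\'aros \cite{GM} in the deterministic case, and by Mayorga and \'Swi\c{e}ch \cite{MS} with common noise. For deterministic convex--concave Hamiltonians in finite dimension, differentiability of the value function is studied by Goebel \cite{Goe}.

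As in \cite{LM}, we estimate the particle system uniformly in $N$, and as in \cite{JM} we then use compactness. A bound on $D^2V_N$ only makes the diffusion term $\cA_NV_N$ bounded, whereas we need it to be equicontinuous. Schauder theory does not give this, because its constants depend on the dimension and on the ellipticity. Under our assumptions even the bound on $D^2V_N$ can fail.

We combine two facts instead. First, $\partial_tV_N$ is a martingale along optimal paths. Averaging over a short time interval and integrating by parts, we express it through the position and the adjoint process, with no second derivatives. Second, convexity makes the adjoint process stable, even when the optimal path is not. The result is a dimension-free H\"older estimate on $\partial_tV_N$, hence on $\cA_NV_N$. This estimate is the main new ingredient.

Several tools are borrowed. The martingale property is the conservation of energy of the nonlinear adjoint method \cite{CGMT,Ev}. The monotonicity identity is the standard one for forward--backward systems \cite{PW}, and we use it with the Baillon--Haddad inequality \cite{BH}. The description of common noise by translations is taken from \cite{BEZ,CG}. Comparison through Stegall's theorem is a classical device in Hilbert spaces; see \cite{BL} for a recent version on spaces of measures. Smoothing by sampling appears in \cite{CM} and in Section 7 of \cite{LM}.

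Section \ref{sec-main} states the results and Section \ref{sec-comp} proves comparison. Section \ref{sec-gen} constructs smooth approximate particle systems, which are estimated in Section \ref{sec-est}. Section \ref{sec-global} proves global well-posedness and tests the assumptions on examples. Section \ref{sec-point} studies $\partial_\mu V$ pointwise.

\section{Notations, assumptions and main results}\label{sec-main}
Let $\HH=L^2((0,1);\R^d)$, with product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. We write $\|X\|_1$ and $\|X\|_\infty$ for the $L^1$ and $L^\infty$ norms, and $\bar X$ for the mean. Functions of measures are identified with their lifts, so we write $U(X)$ and $\cH(X,Y)$. The gradient of a lift is $\nabla\phi(X)=\partial_\mu\phi({\rm Law}(X),X)$; see \cite[Chapter 5]{CD}.

We identify $(\R^d)^N$ with the subspace $E_N\subset\HH$ of functions that are constant on each interval $(\frac{i-1}N,\frac iN)$. Thus $\la x,y\ra=\frac1N\sum_ix_i\cdot y_i$, the gradient in $E_N$ is $\nabla v=(ND_{x_i}v)_i$, and the last term of \eqref{HJB-N} is $\cH(x,\nabla V_N)$. For $z\in(\R^d)^{N+1}$ put $\Sigma z=(\sigma z_i+\sigma_0z_0)_{1\le i\le N}$. Given independent Brownian motions $W^0,\dots,W^N$, the process $B=\Sigma(W^0,\dots,W^N)$ has generator $\cA_N$, and
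\begin{equation}\label{noise}
\E\|B_r\|^2=\kappa r,\qquad \E\|B_r\|^4\le3\kappa^2r^2,\qquad\kappa:=\tr(\sigma\sigma^\top+\sigma_0\sigma_0^\top).
\end{equation}

Let $\gamma_r$ be the law of $\sigma W^1_r$, and let $\mu^z=(Id+\sigma_0z)\sharp\mu$ for $z\in\R^d$. We define
\begin{equation}\label{ops}
\Aid\phi(\mu)=\lim_{r\downarrow0}\frac{\phi(\mu*\gamma_r)-\phi(\mu)}r,\qquad
\Acom\phi(\mu)=\frac12\tr D^2_z\phi(\mu^z)\Big|_{z=0}.
\end{equation}
By the chain rule, \eqref{ops} agrees with \eqref{smooth-ops} when $\phi$ is $\mathcal C^2$ with bounded second derivatives.

\begin{definition}\label{def}
A continuous function $V$ on $[0,T]\times\cP_2(\R^d)$ is a \emph{classical solution} of \eqref{HJB} if the following hold.
\begin{enumerate}
\item Its lift is $C^1$ on $[0,T)\times\HH$, and $|V(t,X)|+\|\nabla V(t,X)\|^2\le C(1+\|X\|^2)$.
\item For $t<T$, the limit $\Aid V$ exists and $z\mapsto V(t,\mu^z)$ is $C^2$. Both $\Aid V$ and $D_z^2V(t,\mu^z)|_{z=0}$ are continuous on $[0,T)\times\cP_2(\R^d)$.
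\item The equation holds at every point of $[0,T)\times\cP_2(\R^d)$, and $V(T,\cdot)=U$.
\end{enumerate}
Classical solutions of \eqref{HJB-N} are defined in the same way on $E_N$. There, item 2 asks that $z\mapsto V_N(t,x+\Sigma z)$ be $C^2$ with a jointly continuous Hessian, and $\cA_NV_N$ is half its trace. For invertible $\sigma$ this is the usual $C^{1,2}$ regularity.
\end{definition}

\begin{assumption}\label{A-convex}
$U$ is convex on $\HH$, $\cH(X,Y)$ is convex in $X$ and concave in $Y$, and
\[
|U(X)|+|\cH(X,Y)|\le L\big(1+\|X\|^2+\|Y\|^2\big).
\]
\end{assumption}

\begin{assumption}\label{A-split}
There is an orthogonal projection $\Pi$ of $\R^d$, with $\Pi^\perp=I-\Pi$, such that:
\begin{enumerate}
\item $Y\mapsto\cH(X,Y)+\frac1{2L}\|\Pi Y\|^2$ is concave for every $X$;
\item $U$ and $\cH(\cdot,Y)$ are differentiable along $\Pi^\perp\HH$, and the partial gradients $\nabla^\perp U(X)$ and $\nabla^\perp\cH(X,Y)$ are $L$-Lipschitz in $(X,Y)$.
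\end{enumerate}
\end{assumption}

The two extreme cases are the main ones. For $\Pi=I$, Assumption \ref{A-split} is strong concavity in the momentum and involves no derivative. For $\Pi=0$, it asks for Lipschitz gradients in the position and nothing more.

Our first result is the estimate on the particle system.

\begin{theorem}\label{thm-N}
Suppose Assumptions \ref{A-convex} and \ref{A-split}, and let $\sigma,\sigma_0$ be arbitrary. Then \eqref{HJB-N} has a unique classical solution $V_N$, and it is convex in $x$. Let $\tau>0$, $t,t'\le T-\tau$ and $x,x'\in E_N$. With $\Lambda=1+\|x\|+\|x'\|$ and $\varrho=\|x-x'\|+|t-t'|^{1/2}$,
\begin{equation}\label{holder}
\begin{aligned}
\|\nabla V_N(t,x)-\nabla V_N(t',x')\|&\le C\Lambda\varrho^{1/2},\\
|\partial_tV_N(t,x)-\partial_tV_N(t',x')|+|\cA_NV_N(t,x)-\cA_NV_N(t',x')|&\le C\Lambda^2\varrho^{1/4}.
\end{aligned}
\end{equation}
The constant depends only on $L,T,\tau$ and an upper bound for $\kappa$. If $\Pi=0$, then also $0\le D^2V_N\le C(L,T)/N$ in the sense of distributions.
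\end{theorem}

The uniformity in $N$ leads to our main theorem.

\begin{theorem}\label{thm-main}
Suppose Assumptions \ref{A-convex} and \ref{A-split}, and let $\sigma,\sigma_0$ be arbitrary. Then \eqref{HJB} has a unique classical solution $V$. Its lift is convex and satisfies \eqref{holder} on $\HH$, with $\Aid+\Acom$ in place of $\cA_N$. If $t<T$ and $x^N\in E_N$ converges to $X$ in $\HH$, then
\[
\big(V_N,\partial_tV_N,\nabla V_N,\cA_NV_N\big)(t,x^N)\longrightarrow\big(V,\partial_tV,\nabla V,\Aid V+\Acom V\big)(t,X).
\]
\end{theorem}

The remaining two results concern Lipschitz costs.

\begin{assumption}\label{A-lip}
For all $X,X'\in\HH$ and all bounded $Y,Y'$, we have $|U(X)-U(X')|\le L\|X-X'\|_1$ and
\[
|\cH(X,Y)-\cH(X',Y')|\le L\big(1+\|Y\|_\infty+\|Y'\|_\infty\big)\big(\|X-X'\|_1+\|Y-Y'\|_1\big).
\]
\end{assumption}

\begin{theorem}\label{thm-strict}
Let $\sigma_0=0$ and let $\sigma$ be arbitrary.
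\begin{enumerate}
\item Suppose Assumptions \ref{A-convex} and \ref{A-lip}. If $\cH$ is strictly concave in $Y$, then \eqref{HJB} has a unique classical solution.
\item Let $H_0:\R^d\to\R$ be concave with at most quadratic growth, and let $\cH(X,Y)=\int_0^1H_0(Y)+F(X)$. Then \eqref{HJB} has a classical solution for all $\cW_1$-Lipschitz $F,U$ with convex lifts if and only if $H_0$ is strictly concave.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm-point}
In the setting of Theorem \ref{thm-main} or of Theorem \ref{thm-strict}(1), suppose Assumption \ref{A-lip} and let $\sigma$ be invertible. Then $\partial_\mu V$ has a bounded version such that $\partial_\mu V$ and $D_x\partial_\mu V$ are continuous on $[0,T)\times\cP_2(\R^d)\times\R^d$. For all $\tau>0$ and $\alpha\in(0,1)$,
\[
\sup_{t\le T-\tau}\ \sup_\mu\ \|\partial_\mu V(t,\mu,\cdot)\|_{C^{1,\alpha}(\R^d)}<\infty .
\]
Moreover, $\Aid V=\frac12\int\tr(\sigma\sigma^\top D_x\partial_\mu V)\,d\mu$.
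\end{theorem}

\begin{remark}
The data of \cite{LM} satisfy all three assumptions, with $\Pi=0$. Bounded first derivatives give Assumption \ref{A-lip}, and bounded second derivatives give Assumption \ref{A-split}. Their displacement conditions give convexity and concavity on each $E_N$, hence on $\HH$ by density. By uniqueness, $V$ is then the solution found in \cite{LM}. The higher derivatives obtained there, and used to solve the master equation of the potential game, need not exist under our assumptions (Section \ref{sec-ex}). We make no claim about that master equation.
\end{remark}

\section{The comparison principle}\label{sec-comp}
If a convex function is bounded in absolute value by $K$ on a ball of radius $r$, its subgradients at the center have norm at most $2K/r$. Apply this in each variable at $Z=(X,Y)$, with $r=1+\|Z\|$. Assumption \ref{A-convex} then gives
\begin{equation}\label{loclip}
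|\cH(Z)-\cH(Z')|\le C(1+\|Z\|+\|Z'\|)\|Z-Z'\|,
\end{equation}
and the same bound for $U$, with $C=C(L)$.

\begin{proposition}\label{comparison}
Suppose \eqref{loclip}. Let $V,V'$ be classical solutions of \eqref{HJB} with terminal values $U\le U'$. Then $V\le V'$. The same holds for \eqref{HJB-N}.
\end{proposition}

\begin{proof}
Suppose that $V-V'$ is positive somewhere. Let $\chi(t,X)=e^{\lambda(T-t)}(1+\|X\|^2)^2$, where $\lambda$ is fixed below, and choose $\eta>0$ so small that
\[
\Phi=V-V'-\eta\chi-\eta/t
\]
has a positive supremum. There are $t_0>0$ and $R$ such that $\Phi\le0$ when $t\le t_0$, $t=T$ or $\|X\|\ge R$.

Stegall's theorem \cite{St} states that a bounded continuous function on a closed, bounded, convex subset of a Hilbert space attains its maximum after subtraction of a suitable linear form of arbitrarily small norm. So there are arbitrarily small $(a,\xi)\in\R\times\HH$ for which $\Phi-at-\la\xi,X\ra$ attains its maximum over $[t_0,T]\times\{\|X\|\le R\}$ at an interior point $(t,X)$. At that point
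\[
\partial_t\Phi=a,\qquad\nabla\Phi=\xi,\qquad\Acom\Phi\le0 .
\]

We also have $\Aid\Phi\le0$. To see this, let $\mu={\rm Law}(X)$, let $\zeta\in\HH$ be standard Gaussian, and put $\zeta_k(\omega)=\zeta(k\omega\bmod1)$. Then $\zeta_k\to0$ weakly, and the law of $X+\sqrt r\sigma\zeta_k$ converges to $\mu*\gamma_r$ in $\cW_2$. Testing the maximum with these points gives $\Phi(t,\mu*\gamma_r)\le\Phi(t,\mu)$ for small $r$.

Now $(\Aid+\Acom)\chi+(1+\|X\|)\|\nabla\chi\|\le C\chi$. Subtracting the two equations and using \eqref{loclip}, we get
\[
0\le(C-\lambda)\eta\chi+|a|+C(1+R)\|\xi\|,
\]
where $C$ does not depend on $\lambda,\eta,a,\xi$. This is impossible for $\lambda=C+1$ and small $(a,\xi)$. On $E_N$ the function $\Phi$ attains its maximum, $\cA_N\Phi\le0$ there, and the same computation applies.
\end{proof}

\section{The generation of smooth approximate solutions}\label{sec-gen}
Let $h:E_N\times E_N\to\R$ be convex--concave and let $u:E_N\to\R$ be convex. We call $(h,u)$ a \emph{regular pair with constant $M$} if both functions are invariant under permutations of the particles, are smooth with bounded derivatives of every order $\ge2$, and satisfy
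\begin{equation}\label{G}
|h(0)|+|u(0)|\le M,\qquad\|\nabla h(z)\|\le M(1+\|z\|),\qquad\|\nabla u(x)\|\le M(1+\|x\|).
\end{equation}
Put $f=\nabla_xh$, $b=\nabla_ph$ and $g=\nabla u$. Let $\Delta$ denote the difference of values at two points $z=(x,p)$ and $z'=(x',p')$, and set
\[
q=\la\Delta f,\Delta x\ra-\la\Delta b,\Delta p\ra .
\]
Then $q$ is a sum of four nonnegative terms:
\begin{equation}\label{four}
\begin{aligned}
q={}&\big[h(x',p)-h(z)+\la f(z),\Delta x\ra\big]+\big[h(x,p')-h(z')-\la f(z'),\Delta x\ra\big]\\
&+\big[h(z)-\la b(z),\Delta p\ra-h(x,p')\big]+\big[h(z')+\la b(z'),\Delta p\ra-h(x',p)\big].
\end{aligned}
\end{equation}
Assumptions \ref{A-split} and \ref{A-lip} will be used through the following two properties, respectively:
\begin{gather}
\|\Pi\Delta p\|^2\le Mq,\qquad\|\Pi^\perp\Delta f\|^2\le M(q+\|\Delta p\|^2),\qquad\|\Pi^\perp\Delta g\|^2\le M\la\Delta g,\Delta x\ra;\label{S}\\
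\|f(x,p)\|_\infty+\|b(x,p)\|_\infty\le M(1+\|p\|_\infty),\qquad\|g(x)\|_\infty\le M.\label{Binf}
\end{gather}

\begin{lemma}\label{regularize}
Suppose Assumption \ref{A-convex}. For $0<\varepsilon\le1/N$ there is a regular pair $(h,u)$ on $E_N$, with $M=M(L)$, such that
\begin{equation}\label{close}
|h(x,p)-\cH(x,p)|+|u(x)-U(x)|\le C(L)\,\varepsilon\,(1+\|x\|+\|p\|)^2 .
\end{equation}
It satisfies \eqref{S} under Assumption \ref{A-split}, and \eqref{Binf} under Assumption \ref{A-lip}.
\end{lemma}

\begin{proof}
\emph{First step: the unsmoothed data.} Restrict $\cH$ and $U$ to $E_N$. Let $f,g$ stand for arbitrary subgradients and $b$ for an arbitrary supergradient. Then \eqref{G} follows from \eqref{loclip}, \eqref{Binf} follows from Assumption \ref{A-lip}, and \eqref{four} remains valid.

Suppose Assumption \ref{A-split}. Each of the last two brackets in \eqref{four} is at least $\frac1{2L}\|\Pi\Delta p\|^2$. This gives the first inequality of \eqref{S}. For the second, the function
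\[
\psi(\xi)=\cH(\xi,p)-\cH(z)-\la f(z),\xi-x\ra
\]
is nonnegative on $E_N$, and $\psi(x')\le q$. With $e=\nabla^\perp\psi(x')$ we have $0\le\psi(x'-e/L)\le\psi(x')-\frac1{2L}\|e\|^2$. Hence
\[
\|\Pi^\perp\Delta f\|\le\|e\|+L\|\Delta p\|\le\sqrt{2Lq}+L\|\Delta p\|.
\]
The same argument for $U$ gives the third inequality.

\emph{Second step: the Moreau envelope.} The operator $\mathcal T:z\mapsto\{(f,-b)\}$ is maximal monotone \cite{Ro}. The function
\[
h_\varepsilon(x,p)=\min_{\hat x}\max_{\hat p}\Big\{\cH(\hat x,\hat p)+\frac{\|\hat x-x\|^2-\|\hat p-p\|^2}{2\varepsilon}\Big\}
\]
is convex--concave and $C^1$, and $(\nabla_xh_\varepsilon,-\nabla_ph_\varepsilon)$ is the Yosida approximation of $\mathcal T$; see \cite{AAW}. In particular $(f,b)=\nabla h_\varepsilon(z)$ is $\varepsilon^{-1}$-Lipschitz, its norm is at most that of any element of $\mathcal Tz$, and
\[
(f,-b)\in\mathcal T\hat z,\qquad\text{where }\hat z=(x-\varepsilon f,\ p+\varepsilon b)\text{ is the saddle point.}
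\]
This gives \eqref{G}, and \eqref{close} follows from \eqref{loclip}.

If $\hat q$ is the value of $q$ for $\cH$ at $\hat z,\hat z'$, then $q=\hat q+\varepsilon\|\Delta f\|^2+\varepsilon\|\Delta b\|^2$. Thus $\hat q\le q$ and $\|\Delta p-\Delta\hat p\|^2\le q$, so \eqref{S} persists with a larger $M$. Under Assumption \ref{A-lip},
\[
\|\hat z-z\|_\infty\le\sqrt N\|\hat z-z\|\le C\sqrt N\varepsilon(1+\|p\|_\infty),
\]
so \eqref{Binf} persists too. The usual Moreau envelope of $U$ is the special case with no $p$ variable.

\emph{Third step: mollification.} Convolve both envelopes with smooth radial probability densities supported in $\{\|\cdot\|\le\varepsilon\}$. The gradients were Lipschitz, so all derivatives of order $\ge2$ become bounded. Symmetry and convexity are preserved, and \eqref{S} is preserved by Jensen's inequality. In \eqref{G}, \eqref{Binf} and \eqref{close} only the constants change.
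\end{proof}

For a regular pair, consider the equation
\begin{equation}\label{eq-v}
\partial_tv+\cA_Nv+h(x,\nabla v)=0,\qquad v(T)=u,
\end{equation}
and the system formally satisfied by $w=\nabla v$,
\begin{equation}\label{eq-w}
\partial_tw+\cA_Nw+(Dw)\,b(x,w)+f(x,w)=0,\qquad w(T)=g.
\end{equation}
Given $w$, write $\beta=b(x,w)$ and $\mathcal L=\cA_N+\la\beta,\nabla\cdot\ra$. The \emph{characteristic} from $(t,x)$ is
\[
X_s=x+\int_t^s\beta(r,X_r)\,dr+B_s-B_t,\qquad Y_s=w(s,X_s).
\]
If $w$ is smooth with $Dw$ bounded, It\^o's formula shows that
\begin{equation}\label{mart}
Y_s+\int_t^sf(X_r,Y_r)\,dr\quad\text{is a martingale.}
\end{equation}
For the characteristics from $(t,x)$ and $(t,x')$ driven by the same noise, put
\[
\cD=\la\Delta x,\Delta Y_t\ra,\qquad\cE=\cE(t,x,x')=\Big(\int_t^T\E\|\Delta Y_s\|^2ds\Big)^{1/2}.
\]

\begin{lemma}\label{monotone}
Let $w$ be a smooth solution of \eqref{eq-w} on $[t,T]$ with $Dw$ bounded. Let $q_s$ be the value of $q$ along the two characteristics. Then
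\begin{equation}\label{diss}
\cD=\E\la\Delta X_T,\Delta Y_T\ra+\E\int_t^Tq_s\,ds,
\end{equation}
and both terms are nonnegative. If \eqref{S} holds, then
\begin{equation}\label{stab}
\|\Pi^\perp\Delta Y_t\|^2+\cE^2\le C(M,T)\,\cD .
\end{equation}
In particular, if \eqref{S} holds with $\Pi=0$, then $w(t,\cdot)$ is $C(M,T)$-Lipschitz.
\end{lemma}

\begin{proof}
The noise cancels in $\Delta X$, so \eqref{diss} follows from \eqref{mart} and the product rule. By \eqref{S} and \eqref{diss}, $\int_t^T\E\|\Pi\Delta Y_s\|^2ds\le M\cD$. Using \eqref{mart} and \eqref{S} again,
\[
\E\|\Pi^\perp\Delta Y_s\|^2\le2\E\|\Pi^\perp\Delta Y_T\|^2+2T\int_s^T\E\|\Pi^\perp\Delta f\|^2dr\le C\cD+C\int_s^T\E\|\Pi^\perp\Delta Y_r\|^2dr .
\]
Gr\"onwall's inequality gives \eqref{stab}. The last claim follows from $\cD\le\|\Delta x\|\,\|\Delta Y_t\|$.
\end{proof}

\begin{lemma}\label{smooth}
For a regular pair, \eqref{eq-v} has a smooth solution $v$ on $[0,T]\times E_N$. It is permutation invariant and convex in $x$, and its $x$-derivatives of every order $\ge2$ are bounded. The Lipschitz constant of $\nabla v$ is bounded in terms of $T$, $\Lip(\nabla h)$ and $\Lip(g)$ only.
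\end{lemma}

\begin{proof}
We first solve \eqref{eq-w} near $T$. Put $w^0=g$ and
\[
w^{m+1}(t,x)=\E\Big[g(X^m_T)+\int_t^Tf\big(X^m_s,w^m(s,X^m_s)\big)ds\Big],
\]
where $X^m$ starts from $(t,x)$ with drift $b(\cdot,w^m)$ and noise $B$. The noise is additive, so $X^m$ is smooth in $x$, with deterministic bounds on its derivatives.

Let $K=\Lip(g)$ and $\ell=(K+2)\Lip(\nabla h)$. If $\Lip(w^m)\le K+1$ on $[T-\tau_0,T]$, then $\Lip(w^{m+1})\le(K+\ell\tau_0)e^{\ell\tau_0}$ there. Choose $\tau_0>0$ so that this is at most $K+1$. For $j\ge2$, the derivatives of order $j$ enter the chain rule linearly. Once the lower order derivatives are bounded, we therefore have
\[
|D^jw^{m+1}(t)|_\infty\le C_j\Big(1+\int_t^T|D^jw^m(s)|_\infty\,ds\Big).
\]
The same inequality holds for $\|w^m(t,0)\|$. All these quantities are thus bounded on $[T-\tau_0,T]$, uniformly in $m$. Finally, $e_m(t)=\sup_x\|(w^{m+1}-w^m)(t,x)\|/(1+\|x\|)$ satisfies $e_m(t)\le C\int_t^Te_{m-1}(s)\,ds$. Hence $w^m$ converges locally uniformly, together with its $x$-derivatives. Each iterate solves a linear Kolmogorov equation, so the limit $w$ solves \eqref{eq-w}.

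By the first step of Lemma \ref{regularize}, every regular pair satisfies \eqref{S} with $\Pi=0$ and a constant determined by $\Lip(\nabla h)$ and $\Lip(g)$. Lemma \ref{monotone} then bounds $\Lip(w(t))$ on any interval of existence. So the construction can be repeated with a fixed time step until $[0,T]$ is covered.

The Jacobian $P=Dw$ solves the Riccati equation used in \cite{LM},
\begin{equation}\label{riccati}
(\partial_t+\mathcal L)P+D_xf+(D_pf)P+P\,D_xb+P(D_pb)P=0,\qquad P(T)=Dg .
\end{equation}
Here $D_xf$, $D_pb$ and $Dg$ are symmetric, and $D_pf=(D_xb)^\top$. So $P^\top$ is another bounded solution, and $P=P^\top$ by the Feynman--Kac formula and Gr\"onwall's inequality. Thus $w=\nabla v$ for some $v$, which solves \eqref{eq-v} after addition of a function of $t$. Smoothness in $t$ follows from the equation. The iteration commutes with permutations, and $v$ is convex because $\cD\ge0$.
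\end{proof}

\section{A priori estimates on the particle systems}\label{sec-est}
In this section $v$ is the solution given by Lemma \ref{smooth}. Constants depend only on $M$, $T$ and an upper bound for $\kappa$, and on $\tau$ where it appears. They do not depend on $N$ or on the second derivatives of $h$ and $u$.

\subsection{A priori estimates on the first order derivatives}
\begin{lemma}\label{growth}
We have $|v(t,x)|+\|\nabla v(t,x)\|^2\le C(1+\|x\|^2)$.
\end{lemma}

\begin{proof}
By concavity, $h(x,\nabla v)\le h(x,0)+\la b(x,0),\nabla v\ra$. Let $\xi$ start from $(t,x)$ with drift $b(\xi,0)$ and noise $B$. It\^o's formula, \eqref{G} and \eqref{noise} give
\[
v(t,x)\le\E\Big[u(\xi_T)+\int_t^Th(\xi_s,0)\,ds\Big]\le C(1+\|x\|^2).
\]
For a lower bound, let $\phi(t,x)=a(t)+\la p(t),x\ra$, where
\[
\dot p=-f(0,p),\quad p(T)=g(0),\qquad\dot a=-h(0,p),\quad a(T)=u(0).
\]
By \eqref{G}, $|a|+\|p\|\le C$. Convexity in $x$ gives $\phi(T)\le u$ and $\partial_t\phi+h(x,p)\ge0$. Concavity in $p$ then gives
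\[
(\partial_t+\mathcal L)(\phi-v)\ge h(x,\nabla v)+\la\beta,p-\nabla v\ra-h(x,p)\ge0 .
\]
So $\phi-v$ is a submartingale along characteristics, and $v\ge\phi\ge-C(1+\|x\|)$. Since $v$ is convex, the gradient bound follows as in \eqref{loclip}.
\end{proof}

Consequently $\|\beta\|+\|f(x,\nabla v)\|\le C(1+\|x\|)$, and the characteristics satisfy
\begin{equation}\label{moments}
\E\|X_s\|^4\le C(1+\|x\|)^4,\qquad\E\|X_s-x\|^2\le C(1+\|x\|)^2(s-t).
\end{equation}

\subsection{A priori estimates on the diffusion term}
The next formula contains no second derivative of $v$ or of the data.

\begin{lemma}\label{energy}
Let $(X,Y)$ be the characteristic from $(t,x)$, and let $\tilde B_s=B_s-B_t$. For $t\le s\le T$,
\begin{equation}\label{transport}
\partial_tv(t,x)=\E\,\partial_tv(s,X_s).
\end{equation}
For $0<r\le T-t$,
\begin{equation}\label{key}
-\partial_tv(t,x)=\frac1{2r}\E\la Y_{t+r},\tilde B_{t+r}\ra+\frac1r\,\E\int_t^{t+r}\Big[h(X_s,Y_s)+\frac12\la f(X_s,Y_s),\tilde B_s\ra\Big]ds .
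\end{equation}
In particular,
\begin{equation}\label{dt}
|\partial_tv(t,x)|\le C(1+\|x\|^2)(T-t)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The Hamiltonian does not depend on time, so differentiating \eqref{eq-v} gives $(\partial_t+\mathcal L)\partial_tv=0$. By \eqref{eq-w}, $\nabla\partial_tv$ has linear growth. Hence It\^o's formula gives \eqref{transport}. Averaging over $s\in[t,t+r]$ and using \eqref{eq-v},
\[
-\partial_tv(t,x)=\frac1r\,\E\int_t^{t+r}\big[\cA_Nv(s,X_s)+h(X_s,Y_s)\big]ds .
\]
Since $dY=-f\,ds+(D\nabla v)\,dB$, the product rule gives
\[
\E\la Y_{t+r},\tilde B_{t+r}\ra=\E\int_t^{t+r}\big[2\cA_Nv(s,X_s)-\la f(X_s,Y_s),\tilde B_s\ra\big]ds .
\]
Eliminating $\cA_Nv$ yields \eqref{key}. The choice $r=T-t$ yields \eqref{dt}.
\end{proof}

\begin{proposition}\label{two-point}
Let $\Lambda=1+\|x\|+\|x'\|$ and $\cE=\cE(t,x,x')$. For every $0<\theta\le T-t$,
\begin{align}
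\|\nabla v(t,x)-\nabla v(t,x')\|&\le\cE/\sqrt\theta+C\Lambda\theta,\label{K1}\\
|\partial_tv(t,x)-\partial_tv(t,x')|&\le C\Lambda\big(\|x-x'\|+\Lambda\sqrt\theta+\cE/\theta\big).\label{K2}
\end{align}
If \eqref{S} holds, then $v$ satisfies \eqref{holder}.
\end{proposition}

\begin{proof}
By \eqref{mart}, $\|\Delta Y_t\|\le\E\|\Delta Y_s\|+C\Lambda(s-t)$. Averaging over $s\in[t,t+\theta]$ gives \eqref{K1}.

For \eqref{K2}, choose $r\in[\theta/2,\theta]$ with $\E\|\Delta Y_{t+r}\|^2\le2\cE^2/\theta$, and subtract the formulas \eqref{key} for $x$ and $x'$. By \eqref{noise}, the first terms differ by at most $C\cE/\theta$, and each term containing $f$ is at most $C\Lambda\sqrt\theta$. For the terms containing $h$, the growth of the drift alone gives
\[
(\E\|\Delta X_s\|^2)^{1/2}\le\|\Delta x\|+C\Lambda\theta,\qquad t\le s\le t+r .
\]
By \eqref{G}, these terms therefore differ by at most $C\Lambda(\|\Delta x\|+\Lambda\theta+\cE/\sqrt\theta)$. Since $\theta\le T$, \eqref{K2} follows.

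Now suppose \eqref{S}, and let $t\le T-\tau$ and $x\ne x'$. Put $\delta=\|\Delta x\|/\Lambda\le1$ and $\theta=\tau\sqrt\delta$. By \eqref{stab}, $\cE^2\le C\|\Delta x\|\,\|\Delta Y_t\|$. Then \eqref{K1} and Young's inequality give
\[
\|\Delta Y_t\|\le C\big(\|\Delta x\|/\theta+\Lambda\theta\big)\le C\Lambda\delta^{1/2},\qquad\text{hence}\qquad\cE\le C\Lambda\delta^{3/4}.
\]
Inserting this in \eqref{K2} gives $|\Delta\partial_tv|\le C\Lambda^2\delta^{1/4}$. These are the required estimates on $\nabla v$ and $\partial_tv$ at equal times.

For $t<t'\le T-\tau$, apply them at time $t'$ to the points $X_{t'}$ and $x$. With \eqref{mart}, \eqref{transport}, \eqref{moments} and H\"older's inequality, we obtain
\[
\|\nabla v(t,x)-\nabla v(t',x)\|\le C\Lambda|t-t'|^{1/4},\qquad|\partial_tv(t,x)-\partial_tv(t',x)|\le C\Lambda^2|t-t'|^{1/8}.
\]
Finally, by \eqref{G} and Lemma \ref{growth}, the increment of $h(x,\nabla v)$ between $(t,x)$ and $(t',x')$ is at most $C\Lambda^2\min(1,\varrho^{1/2})$. The estimate on $\cA_Nv=-\partial_tv-h(x,\nabla v)$ follows.
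\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-N}]
Fix $N$, and let $v^\varepsilon$ correspond to the pair of Lemma \ref{regularize}. By Lemma \ref{growth}, \eqref{dt} and Proposition \ref{two-point}, a subsequence converges as $\varepsilon\to0$, locally uniformly on $[0,T]\times E_N$ and in $C^1_{\rm loc}([0,T)\times E_N)$. Call the limit $V_N$.

The Laplacian of $z\mapsto v^\varepsilon(t,x+\Sigma z)$ is $2\cA_Nv^\varepsilon$, which is locally H\"older uniformly in $\varepsilon$. Interior Schauder estimates in $z$ bound these functions in $C^{2,1/4}_{\rm loc}$, locally uniformly in $(t,x)$. By interpolation their Hessians in $z$ converge locally uniformly in $(t,x)$. Thus $V_N$ is a classical solution, and it inherits convexity and \eqref{holder}.

If $\Pi=0$, then $\nabla V_N$ is $C(L,T)$-Lipschitz by Lemma \ref{monotone}, which is the bound on $D^2V_N$. Uniqueness follows from Proposition \ref{comparison}.
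\end{proof}

\section{The global well-posedness of the HJB equation}\label{sec-global}
\subsection{The mean field limit}
Consider regular pairs $(h_k,u_k)$ on $E_{N_k}$, with $N_k\to\infty$ and a common constant $M$. We call them an \emph{approximating sequence} if $h_k(z^k)\to\cH(\rho)$ and $u_k(x^k)\to U(\mu)$ whenever the empirical measures of $z^k$ and $x^k$ converge to $\rho$ and $\mu$ in $\cW_2$. We call the sequence \emph{stable} if, for arbitrary times $t_k$,
\[
\cE_k(t_k,x^k,x'^k)\to0\qquad\text{whenever $\mu_{x^k}$ converges in $\cW_2$ and $\|x^k-x'^k\|\to0$.}
\]
Both conditions are understood along every subsequence. By \eqref{stab} and Lemma \ref{growth}, a sequence satisfying \eqref{S} is stable.

\begin{proposition}\label{limit}
Suppose Assumption \ref{A-convex}, and let $v_k$ be the solutions for an approximating sequence. Suppose either that \eqref{S} holds, or that $\sigma_0=0$ and the sequence is stable. Then \eqref{HJB} has a unique classical solution $V$. If $t<T$ and $x^k\to X$ in $\HH$, then
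\begin{equation}\label{conv}
(v_k,\partial_tv_k,\nabla v_k)(t,x^k)\to(V,\partial_tV,\nabla V)(t,X).
\end{equation}
\end{proposition}

\begin{proof}
\emph{First step: compactness.} Let $t_k,t_k'\to t<T$, and let $x^k,x'^k\to X$ in $\HH$. We claim that
\begin{equation}\label{equi}
\|\nabla v_k(t_k,x^k)-\nabla v_k(t_k',x'^k)\|+|\partial_tv_k(t_k,x^k)-\partial_tv_k(t_k',x'^k)|\to0 .
\end{equation}
If $t_k=t_k'$, let $k\to\infty$ and then $\theta\to0$ in \eqref{K1} and \eqref{K2}. If $t_k<t_k'$, use \eqref{mart} and \eqref{transport} to move to time $t_k'$. By \eqref{moments}, the characteristic at that time converges to $X$ in probability. The case of equal times then applies, since Lemma \ref{growth}, \eqref{dt} and \eqref{moments} give uniform integrability.

Next, let $X$ be constant on each of $m$ intervals, and define $x^k\in E_{N_k}$ by rounding the endpoints. By permutation invariance, $\nabla v_k(t,x^k)$ is constant on the $m$ rounded intervals. It is also bounded in $\HH$, so it is relatively compact there.

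Extract a subsequence along which $v_k$, $\partial_tv_k$ and $\nabla v_k$ converge for rational $t<T$ and a countable dense set of such $X$. By \eqref{equi}, Lemma \ref{growth} and \eqref{dt}, they converge along every sequence $x^k\to X$, for every $t<T$, and the limits are continuous. Let $V$ be the limit of $v_k$. Passing to the limit in the fundamental theorem of calculus identifies the other two limits as $\partial_tV$ and $\nabla V$. This is \eqref{conv} along the subsequence. By \eqref{dt}, $V$ extends continuously to $t=T$ with value $U$. It also inherits Lemma \ref{growth} and \eqref{dt}.

\emph{Second step: the integral equation.} Put $\Theta_k=h_k(x,\nabla v_k)$ and $\Theta(t,X)=\cH(X,\nabla V(t,X))$. The $\cW_2$ distance between two $N$-point empirical measures is attained by a permutation. So if $\mu_{x^k}\to{\rm Law}(X)$, suitable permutations of $x^k$ converge to $X$ in $\HH$. Hence
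\[
v_k(t,x^k)\to V(t,X),\qquad\Theta_k(t,x^k)\to\Theta(t,X)\qquad\text{whenever }\mu_{x^k}\to{\rm Law}(X).
\]
In particular $V$ and $\Theta$ depend on $X$ only through its law.

By It\^o's formula, for $t+r<T$,
\[
v_k(t,x^k)=\E\,v_k(t+r,x^k+B_r)+\int_0^r\E\,\Theta_k(t+a,x^k+B_a)\,da .
\]
If $\mu_{x^k}\to\mu$, the law of large numbers shows that the empirical measure of $x^k+B_a$ converges in $\cW_2$, in probability, to $(\mu*\gamma_a)^{W^0_a}$. The integrands have quadratic growth, so they are uniformly integrable by \eqref{noise}. With $S_a\phi(\mu)=\E\,\phi\big((\mu*\gamma_a)^{W^0_a}\big)$, we obtain
\begin{equation}\label{duhamel}
V(t)=S_rV(t+r)+\int_0^rS_a\Theta(t+a)\,da .
\end{equation}
Write $V(t+r)=V(t)+\int_0^r\partial_tV(t+a)\,da$. Both $\partial_tV$ and $\Theta$ are continuous with quadratic growth, so \eqref{duhamel} gives
\begin{equation}\label{generator}
\lim_{r\downarrow0}\frac{S_rV(t)(\mu)-V(t,\mu)}r=-\partial_tV(t,\mu)-\Theta(t,\mu).
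\end{equation}
If $\sigma_0=0$, the left side is $\Aid V$, and $V$ is a classical solution.

\emph{Third step: separating the two noises.} Suppose \eqref{S}. By Proposition \ref{two-point} and \eqref{loclip}, the functions $\phi=V(s)$ and $\phi=\Theta(s)$ satisfy
\[
|\phi(X)-\phi(X')|\le C(1+\|X\|+\|X'\|)^2\|X-X'\|^{1/2},\qquad s\le T-\tau .
\]
Put $\nu=\mu^z*\gamma_a$. Differentiating the Gaussian density of $W^0_a$ gives
\[
D_z^2\,S_a\phi(\mu^z)=a^{-2}\,\E\Big[\big(W^0_a(W^0_a)^\top-aI\big)\big(\phi(\nu^{W^0_a})-\phi(\nu)\big)\Big].
\]
This is continuous in $(a,s,\mu,z)$ for $a>0$, and it is bounded by $Ca^{-3/4}(1+|z|^2+\int|x|^2d\mu)$. The bound is integrable in $a$, as is the analogous bound for the first derivative. We may therefore differentiate \eqref{duhamel} twice in $z$, keeping $t+r$ fixed. It follows that $z\mapsto V(t,\mu^z)$ is $C^2$, with a jointly continuous Hessian of quadratic growth.

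It\^o's formula in the variable $z$ now gives
\[
S_rV(t)(\mu)-V(t,\mu*\gamma_r)=\int_0^r\E\,\Acom V\big(t,(\mu*\gamma_r)^{W^0_a}\big)da=r\Acom V(t,\mu)+o(r).
\]
Comparing with \eqref{generator}, we see that $\Aid V$ exists and equals the continuous function $-\partial_tV-\Theta-\Acom V$. So $V$ is a classical solution.

In both cases $V$ is unique by Proposition \ref{comparison}. Hence \eqref{conv} holds along the whole sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
For any $\varepsilon_N\le1/N$, the pairs of Lemma \ref{regularize} form an approximating sequence satisfying \eqref{S}. Proposition \ref{limit} gives existence and uniqueness. Convexity and \eqref{holder} pass to the limit.

Given $t$ and $x^N\to X$, the proof of Theorem \ref{thm-N} allows us to choose $\varepsilon_N$ so that $v^{\varepsilon_N}$ and its first derivatives are within $1/N$ of those of $V_N$ at $(t,x^N)$. Then \eqref{conv} gives the convergence of $V_N$, $\partial_tV_N$ and $\nabla V_N$. The convergence of $\cA_NV_N$ follows from the two equations.
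\end{proof}

\subsection{The strictly concave case}
\begin{lemma}\label{strict}
Suppose Assumption \ref{A-convex}, and let $\cH$ be strictly concave in $Y$. Then every approximating sequence satisfying \eqref{Binf} is stable.
\end{lemma}

\begin{proof}
For any regular pair satisfying \eqref{Binf}, \eqref{mart} gives $\E\|Y_s\|_\infty\le C+C\int_s^T\E\|Y_r\|_\infty dr$. By Gr\"onwall's inequality,
\begin{equation}\label{bounded}
\|\nabla v\|_\infty+\|\beta\|_\infty+\|f(x,\nabla v)\|_\infty\le C(M,T)\qquad\text{at every }(t,x).
\end{equation}

Let $t_k,x^k,x'^k$ be as in the definition of stability, so that $\cD_k\to0$. Put
\[
\Gamma_k(x,p,p')=2h_k\Big(x,\frac{p+p'}2\Big)-h_k(x,p)-h_k(x,p')\ge0,
\]
and define $\Gamma$ in the same way from $\cH$. By concavity, $\Gamma_k$ is at most the third bracket in \eqref{four}. Hence \eqref{diss} gives
\begin{equation}\label{gap}
\int_{t_k}^T\E\,\Gamma_k(X_s,Y_s,Y_s')\,ds\to0 .
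\end{equation}

Let $\nu_{k,s}$ be the empirical measure of $(X_s,Y_s,Y_s')$. By \eqref{bounded}, its atoms are within a fixed distance of those of $(x^k+B_s-B_{t_k},0,0)$. Since $\mu_{x^k}$ converges in $\cW_2$,
\[
\lim_{R\to\infty}\sup_{k,s}\E\int_{|\zeta|>R}|\zeta|^2\,\nu_{k,s}(d\zeta)=0 .
\]
Given $\eta>0$, Markov's inequality therefore provides a compact set $\mathcal K\subset\cP_2(\R^{3d})$ that contains each $\nu_{k,s}$ with probability at least $1-\eta$.

On the compact set $\mathcal K\cap\{\|Y-Y'\|\ge\eta\}$, the continuous function $\Gamma$ is positive by strict concavity. By the definition of an approximating sequence, $\Gamma_k\ge c>0$ on the empirical measures in this set, for all large $k$. Together with \eqref{gap} and \eqref{bounded}, this gives $\limsup_k\cE_k^2\le C(\eta+\eta^2)$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-strict}]
Part 1 follows from Lemmas \ref{regularize} and \ref{strict} and Proposition \ref{limit}. In part 2, the supergradients of $H_0$ grow at most linearly, so Assumptions \ref{A-convex} and \ref{A-lip} hold. Sufficiency is then a case of part 1.

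Conversely, suppose that $H_0$ is not strictly concave. Then it is affine on a segment $[p_0,p_1]$ with $p_0\ne p_1$. Take $F=0$ and $U(X)=\max_{j=0,1}p_j\cdot\bar X$. Put
\[
\ell_j(t,X)=p_j\cdot\bar X+(T-t)H_0(p_j),\qquad V^\varepsilon=\varepsilon\log\big(e^{\ell_0/\varepsilon}+e^{\ell_1/\varepsilon}\big).
\]
At each point, $\nabla V^\varepsilon$ is a constant vector $p\in[p_0,p_1]$, $\partial_tV^\varepsilon=-H_0(p)$, and $\Aid V^\varepsilon=0$. So $V^\varepsilon$ is a classical solution whose terminal value is within $\varepsilon\log2$ of $U$. By Proposition \ref{comparison}, a classical solution with terminal value $U$ would equal $\lim_{\varepsilon\to0}V^\varepsilon=\max(\ell_0,\ell_1)$. This function is not differentiable.
\end{proof}

\subsection{Two examples}\label{sec-ex}
\begin{example}
Let $\sigma,\sigma_0$ be arbitrary, $\cH=0$ and $U(X)=\phi(\|X-\bar X\|^2)$, with $\phi$ convex, nondecreasing and Lipschitz. Assumption \ref{A-convex} holds. If $\phi$ is $C^1$, then
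\[
V(t,X)=\phi\big(\|X-\bar X\|^2+(T-t)\tr(\sigma\sigma^\top)\big)
\]
is the classical solution. Fix $c>T\tr(\sigma\sigma^\top)$.

If $\phi'(s)=\min\{(s-c)_+,1\}$, then Assumption \ref{A-split} holds with $\Pi=0$, but $V(t,\cdot)$ is not twice differentiable. So the conclusion of Theorem \ref{thm-main} cannot include the existence of $\partial^2_{\mu\mu}V$.

If $\phi(s)=(s-c)_+$, comparison with uniform $C^1$ approximations of $\phi$ shows that a classical solution would be given by the same formula. That function is not differentiable. So Assumption \ref{A-split} cannot simply be dropped, even when both noises are nondegenerate.
\end{example}

\begin{example}
Let $\sigma_0=0$, $\cH(X,Y)=|\bar X|-\frac12\|Y\|^2$ and $U(X)=\frac{2\sqrt2}3|\bar X|^{3/2}$. Assumptions \ref{A-convex} and \ref{A-split} hold with $\Pi=I$. Since $\Aid U=0$ and $\|\nabla U(X)\|=\sqrt{2|\bar X|}$, the solution is $V(t,\cdot)=U$ for every $\sigma$. Hence the exponent $1/2$ for the gradient in \eqref{holder} is optimal.
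\end{example}

\section{Approximating $\partial_\mu V$ pointwise with particle systems}\label{sec-point}
We work under the assumptions of Theorem \ref{thm-point}. The individual noise should smooth the $i$-th component of $\nabla v$ in the variable $x_i$. The obstacle is that the drifts of the other particles also depend on $x_i$, with no uniform regularity. We remove it by choosing approximations in which a single particle has little influence on the others.

Let $(\hat h,\hat u)$ be the pair of Lemma \ref{regularize} on $E_n$, with $\varepsilon=1/n$. For $N\ge n$, let $I_1,\dots,I_n$ be independent and uniform on $\{1,\dots,N\}$, and write $z_I=(z_{I_1},\dots,z_{I_n})$. On $E_N$ define
\[
h(z)=\E\,\hat h(z_I),\qquad u(x)=\E\,\hat u(x_I).
\]
Below, $C_n$ denotes constants that may depend on $n$ but not on $N$.

\begin{lemma}\label{sampling}
For any choice of $N=N(n)\ge n$, these pairs form a stable approximating sequence satisfying \eqref{Binf}. They satisfy \eqref{S} under Assumption \ref{A-split}. Let $J_i$ be the projection of $E_N$ on the $i$-th particle, and let $P=D\nabla v$. Then, in operator norm,
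\begin{equation}\label{row}
\|P\|+\Lip(\beta)\le C_n,\qquad\|J_iP(I-J_i)\|\le C_n/\sqrt N .
\end{equation}
\end{lemma}

\begin{proof}
The map $z\mapsto z_I$ is linear, so convexity and concavity are preserved. For $\zeta\in E_N\times E_N$ we have
\[
\E\|\zeta_I\|^2=\|\zeta\|^2,\qquad\la\nabla h(z),\zeta\ra=\E\la\nabla\hat h(z_I),\zeta_I\ra,\qquad(\nabla h(z))_i=\E\big[(\nabla\hat h(z_I))_1\,\big|\,I_1=i\big],
\]
and likewise for $u$. By Jensen's inequality, \eqref{G}, \eqref{S} and \eqref{Binf} pass from $(\hat h,\hat u)$ to $(h,u)$ with the same $M$.

If the empirical measures of $z^n$ converge to $\rho$ in $\cW_2$, those of $z^n_I$ converge to $\rho$ in mean square for $\cW_2$. So the sequence is approximating, by \eqref{loclip} and \eqref{close}. It is stable by \eqref{stab} or by Lemma \ref{strict}.

A given index appears among $I_2,\dots,I_n$ with probability at most $n/N$. So the $(i,j)$ blocks of the Jacobians of $f,b,g$ are bounded by $C_n(\delta_{ij}+1/N)$. These Jacobians therefore have operator norm at most $C_n$, and their commutators with $J_i$ have norm at most $C_n/\sqrt N$. The first bound in \eqref{row} follows from Lemma \ref{smooth}.

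For the second, apply $[J_i,\cdot]$ to \eqref{riccati} and use the rule $[J_i,AA']=[J_i,A]A'+A[J_i,A']$. By the Feynman--Kac formula, $c(t)=\sup_x\|[J_i,P(t,x)]\|$ satisfies
\[
c(t)\le\frac{C_n}{\sqrt N}+C_n\int_t^Tc(s)\,ds .
\]
Conclude by Gr\"onwall's inequality and the identity $J_iP(I-J_i)=J_i[J_i,P]$.
\end{proof}

From now on we fix $N=N(n)$ so large that
\begin{equation}\label{small}
\|J_iP(I-J_i)\|\,\big(1+\Lip(\beta)\big)\le1 .
\end{equation}
Write $w_i=(\nabla v)_i$. By \eqref{bounded}, the components $w_i$, $\beta_i$ and $f_i(x,\nabla v)$ are bounded uniformly in $n$.

\begin{lemma}\label{tagged}
For $t\le T-\tau$ and $\alpha\in(0,1)$, the $C^{1,\alpha}$ norm of $x_i\mapsto w_i(t,x)$ is bounded uniformly in $n$, $t$ and the other coordinates. Moreover,
\begin{equation}\label{exchange}
|w_i(t,x)-w_j(t,x)|\le C_\tau|x_i-x_j| .
\end{equation}
\end{lemma}

\begin{proof}
Fix $(t,x)$ and $i$. Let $\tilde X$ start from $x$ at time $t$ and solve
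\[
d\tilde X^i=\sigma_0\,dW^0,\qquad d\tilde X^j=\beta_j(s,\tilde X)\,ds+dB^j\quad(j\ne i).
\]
This process is independent of $W^i$. Let $ye_i\in E_N$ be the vector with $y\in\R^d$ in position $i$ and zeros elsewhere. Apply It\^o's formula to $w_i$ along $\tilde X_s+(y+\sigma(W^i_s-W^i_t))e_i$. Using \eqref{eq-w} and integrating out $W^i$, we obtain
\begin{equation}\label{heat}
w_i(t,x+ye_i)=\E\Big[(\gamma_{T-t}*\phi)(y)+\int_t^T(\gamma_{s-t}*\psi_s)(y)\,ds\Big].
\end{equation}
Here $\phi(y)=g_i(\tilde X_T+ye_i)$ and
\[
\psi_s(y)=f_i+(D_{x_i}w_i)\beta_i+\sum_{j\ne i}(D_{x_j}w_i)\big(\beta_j-\beta_j(s,\tilde X_s)\big),
\]
where the functions without arguments are evaluated at $(s,\tilde X_s+ye_i)$.

Let $m(s)=\sup_x|D_{x_i}w_i(s,x)|$, which is bounded for each $n$. By \eqref{small}, the last sum is at most $|y|$. So $|\phi|\le C$ and $|\psi_s(y)|\le C(1+m(s))+|y|$.

Since $\sigma$ is invertible, any function with $|\psi(y)|\le K(1+|y|)$ satisfies
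\[
|D^l(\gamma_r*\psi)(y)|\le CKr^{-l/2},\qquad|y|\le1,\quad0<r\le T,\quad l=1,2 .
\]
Differentiating \eqref{heat} at $y=0$ therefore gives
\[
m(t)\le C(T-t)^{-1/2}+C\int_t^T(s-t)^{-1/2}\big(1+m(s)\big)\,ds .
\]
Iterating once and applying Gr\"onwall's inequality, we get $m(t)\le C(T-t)^{-1/2}$.

Interpolating between $l=1$ and $l=2$ then gives, for $|y|\le1$ and $t\le T-\tau$,
\[
|D_{x_i}w_i(t,x+ye_i)-D_{x_i}w_i(t,x)|\le C|y|^\alpha\Big[\tau^{-\frac{1+\alpha}2}+\int_t^T(s-t)^{-\frac{1+\alpha}2}(T-s)^{-\frac12}ds\Big]\le C_{\tau,\alpha}|y|^\alpha .
\]

For \eqref{exchange}, move $x_i$ to $x_j$. This changes $w_i$ by at most $m(t)|x_i-x_j|$. By \eqref{small}, it changes $w_j$ by at most $|x_i-x_j|$. After the move, $w_i=w_j$ by symmetry.
\end{proof}

Call $(t,x,i)$ a \emph{marked configuration}. Its \emph{location} is $(t,\mu_x,x_i)$ and its \emph{value} is $w_i(t,x)$.

\begin{lemma}\label{marked}
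Take two marked configurations for each $n$ in a subsequence. If both locations converge to the same point $(t,\mu,y)$ with $t<T$, then the difference of the values tends to zero.
\end{lemma}

\begin{proof}
First let the two configurations have the same time $t_n$. Relabel so that both marks are $1$, and match the other particles optimally. The configurations $x,x'$ then satisfy $\|\Delta x\|+|\Delta x_1|\to0$.

Fix $0<\theta<(T-t)/4$. The constants below do not depend on $\theta$. By stability, there are times $s_n\in[t_n+\theta/2,t_n+\theta]$ with $\E\|\Delta Y_{s_n}\|^2\to0$. Passing to a further subsequence, assume $s_n-t_n\to r>0$. With $\tilde B=B_{s_n}-B_{t_n}$, consider
\[
\mathcal I_n=\big\{j:|x_j+\tilde B^j-x_1-\tilde B^1|\le\theta\big\},\qquad
\mathcal I_n'=\big\{j:|\Delta x_j|+|\Delta Y^j_{s_n}|>\theta\big\}.
\]
By Markov's inequality, $\#\math{}\mathcal I_n'/N\to0$ in probability. By the law of large numbers, $\#\mathcal I_n/N$ converges in law to the mass that $\mu*\gamma_r$ gives to the ball of radius $\theta$ around $y+\sigma W^1_r$. This mass is positive, because $\sigma$ is invertible. So with probability tending to one there is an index $j\in\mathcal I_n\setminus\mathcal I_n'$.

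The drifts are bounded, so for this index, at time $s_n$,
\[
|X^j-X^1|+|X'^j-X'^1|\le C\theta+|\Delta x_1| .
\]
Applying \eqref{exchange} to both systems gives $|\Delta Y^1_{s_n}|\le C(\theta+|\Delta x_1|)$. Since $Y^1$ and $f_1$ are bounded, \eqref{mart} gives $\limsup_n|\Delta Y^1_{t_n}|\le C\theta$. Let $\theta\to0$.

If the times are $t_n<t_n'$, then \eqref{mart} gives $w_i(t_n,x)=\E\,w_i(t_n',X_{t_n'})+o(1)$. The location of $(t_n',X_{t_n'},i)$ converges to $(t,\mu,y)$ in probability, so the first case applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-point}]
Every point of $[0,T)\times\cP_2(\R^d)\times\R^d$ is a limit of locations, and the values are bounded. Extract a subsequence along which the values converge at a countable dense set of points. By Lemma \ref{marked}, there is a bounded continuous function $\mathbf w$ such that, along this subsequence, the values converge to $\mathbf w(t,\mu,y)$ whenever the locations converge to $(t,\mu,y)$. The $C^{1,\alpha}$ bound of Lemma \ref{tagged} passes to $\mathbf w(t,\mu,\cdot)$. By interpolation, $D_y\mathbf w$ is jointly continuous.

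Let $X$ have law $\mu$, and take $x^n\in E_{N(n)}$ with $x^n\to X$ in $\HH$. Along a further subsequence $x^n\to X$ almost everywhere on $(0,1)$, and then $\nabla v_n(t,x^n)\to\mathbf w(t,\mu,X)$ almost everywhere. By Lemma \ref{sampling} and Proposition \ref{limit}, the same sequence converges to $\nabla V(t,X)$ in $\HH$. Hence $\mathbf w$ is a version of $\partial_\mu V$.

Finally, let $\xi$ have law $\mu$ and let $\zeta$ be an independent standard Gaussian vector. For $r>0$, the chain rule and Gaussian integration by parts give
\[
\frac d{dr}V(t,\mu*\gamma_r)=\frac1{2\sqrt r}\,\E\big[\mathbf w(t,\mu*\gamma_r,\xi+\sqrt r\sigma\zeta)\cdot\sigma\zeta\big]
=\frac12\int\tr\big(\sigma\sigma^\top D_y\mathbf w(t,\mu*\gamma_r,y)\big)(\mu*\gamma_r)(dy).
\]
Letting $r\downarrow0$ gives the formula for $\Aid V$.
\end{proof}

\end{document}
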